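# A Short Proof and a Corrected Tolerance for Two-agent, Single-period Peer-to-peer Energy Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded cobweb algorithm of Lee, Henriquez-Auba, Poolla, and Callaway, prosumers negotiate under a step limit that starts at $\delta^{(0)}$ and shrinks by a factor $\gamma$ upon oscillation. Their main theorem states that, for two agents and one period, the outcome is within $\varepsilon$ of the welfare-maximizing trade. We give a proof that uses one two-case lemma in place of five lemmas, and we find that the statement needs a correction. We assume marginal utilities that decrease strictly to zero and sufficiently many iterations, and we count a negotiation without agreement as a zero trade. We show 1) that the published algorithm meets the tolerance when $\delta^{(0)}>\varepsilon$ and an explicit inequality holds, which is automatic for $\gamma\ge 1/2$, 2) that for all other admissible parameters it misses the tolerance in some market, and 3) that lowering its exit threshold from $\gamma\varepsilon$ to $\gamma^2\varepsilon$ secures the tolerance for all admissible parameters.

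## Nomenclature

*Sets and indices*

- $k,\ v$: the agent who requests quantities ($q$-agent) and the agent who quotes prices ($\pi$-agent).
- $I$: interval of feasible trades.

*Variables at iteration $i$*

- $q_i,\ x_i,\ \pi_i$: requested quantity, offered quantity, and price. In [1], $x_i$ is written $q'^{,(i)}$.
- $\delta_i$: step limit.
- $e_i$: distance $|x_i-q^\star|$ from the optimal trade $q^\star$.
- $o_i,\ \eta_i$: oscillation flag and request to settle.

*Parameters*

- $p_k,\ p_v$: energy available to each agent.
- $\gamma,\ \delta^{(0)},\ \varepsilon$: shrinking rate, initial step limit, and tolerance. They are *admissible* if $0<\gamma<1$ and $\delta^{(0)}>\gamma\varepsilon>0$, which is the range allowed in [1].
- $\tau>0$: exit threshold, equal to $\gamma\varepsilon$ in [1].
- $M$: maximum number of iterations.

*Notation:* "Between" includes the endpoints unless we say "strictly."

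## I. Introduction

Two prosumers in a microgrid can look for a trade without revealing their utility functions. One names a quantity, the other names a price, and they repeat. This is the cobweb process, which need not converge [2]. Lee *et al.* [1] stabilize it with a step limit that shrinks when the requests oscillate. Their Theorem 6 asserts that, with two agents, one period, and enough iterations, the resulting trade is within $\varepsilon$ of the social optimum.

In this paper we give a short, self-contained proof of that guarantee. The printed statement is false for some admissible parameters, so it cannot be proved verbatim. Counting a negotiation without agreement as a zero trade, we prove it for exactly those parameters for which it is true. We also prove it for all admissible parameters after changing one exponent in the exit test.

The only earlier proof we know is the one in [1]. It proceeds through five lemmas, treats the boundary optimum $q^\star=p_v$ separately, and ends with a nested case analysis of the last iterations. We keep one of its ideas, from the proof of its Lemma 1: the unconstrained response to an offer lies on the opposite side of the optimum. Building the feasibility projection into that response removes the boundary cases. Comparing the error with the step limit then replaces the remaining case analysis.

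The ingredients have a longer history. Reducing the step after a change of direction goes back at least to Kesten [3], and a geometric reduction is used in Rprop [4]. One-step estimates of the form $e_{i+1}\le\max(\delta_i,e_i-\delta_i)$, which our lemma implies, are familiar from Dvoretzky's work on stochastic approximation [5]. A similar estimate is used in [6] for a prescribed sequence of steps. Our proofs do not invoke any result from these papers.

The paper is organized as follows.

1. In Section II, we state the assumptions of [1] and the optimality conditions.
2. In Section III, we prove an error bound for any exit threshold $\tau<\gamma\delta^{(0)}$ and deduce the $\varepsilon$ guarantees. The proof also covers the agents' right to refuse a trade, which belongs to the algorithm in [1] but is not treated in its proof.
3. In Section IV, we show that our conditions on the published algorithm are necessary.

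## II. Centralized Welfare Maximization

A *market* consists of endowments $p_k,p_v\ge0$, not both zero, and differentiable utilities $U_k,U_v$ on $[0,\infty)$ whose derivatives decrease strictly to zero. These are the standing assumptions for [1, Theorem 6]. With one period, stored energy is part of the endowment.

Let $q\in I=[-p_k,p_v]$ be the energy that $k$ receives from $v$. The demand curve $g_k(q)=U_k'(p_k+q)$ is strictly decreasing, the supply curve $g_v(q)=U_v'(p_v-q)$ is strictly increasing, and both are positive and continuous. The welfare $U_k(p_k+q)+U_v(p_v-q)$ has derivative $g_k-g_v$, so its unique maximizer $q^\star\in I$ satisfies

$$
g_k(q^\star)\ge g_v(q^\star)\ \text{ if } q^\star>-p_k,\qquad
g_k(q^\star)\le g_v(q^\star)\ \text{ if } q^\star<p_v. \tag{1}
$$

## III. Peer-to-peer Negotiation

We first restate Algorithm 1 of [1] for two agents and one period, leaving the exit threshold $\tau$ free. It starts from $q_1=0$ and $\delta_1=\delta^{(0)}>\tau$.

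### 1) Decision of the $\pi$-agent

Agent $v$ answers the request $q_i$ with the offer and price

$$
x_i=\min(p_v,q_i),\qquad \pi_i=g_v(x_i).
$$

Offers pass their strict order on to requests:

$$
x_j<x_l\ \Longrightarrow\ q_j<q_l. \tag{2}
$$

### 2) Decision of the $q$-agent

At a price $\pi>0$, the best quantity for agent $k$ is

$$
h(\pi)=g_k^{-1}\big(\min(g_k(-p_k),\pi)\big)\ \ge\ -p_k,
$$

which is nonincreasing in $\pi$. The next request $q_{i+1}$ is the point of $[x_i-\delta_i,\,x_i+\delta_i]$ closest to $h(\pi_i)$. The flag $\eta_i$ is true if and only if $|q_{i+1}-x_i|\le\tau$.

### 3) Iterative algorithm

Set $o_1=1$. For $i\ge2$, set $o_i=0$ if $q_{i-1},q_i,q_{i+1}$ are strictly monotone, and $o_i=1$ otherwise. Then

$$
\delta_{i+1}=\begin{cases}\gamma\delta_i&\text{if } o_i=1\text{ and }\eta_i\text{ is false},\\ \delta_i&\text{otherwise.}\end{cases} \tag{3}
$$

An agent *accepts* $x_i$ if trading it at price $\pi_i$ is at least as good as not trading. The algorithm exits with outcome $x_i$ at the first $i\le M$ at which $\eta_i$ is true and both agents accept. If there is no such $i$, nothing is traded and we take the outcome to be $0$. Exiting plays no role in the recursions, so we regard the sequences as defined for all $i$.

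By concavity, $v$ accepts every offer $x$, and the gain of $k$ is

$$
U_k(p_k+x)-U_k(p_k)-x\,g_v(x)\ \ge\ x\,\big(g_k(x)-g_v(x)\big).
$$

Since $g_k-g_v$ is decreasing, (1) shows that *both agents accept every offer between $0$ and $q^\star$.*

### 4) Optimality

Call iteration $i$ *far* if $e_i>\delta_i$, and *near* otherwise.

**Lemma 1 (One step).** *If $i$ is far, then $e_{i+1}=e_i-\delta_i$ and $o_{i+1}=0$. If $i$ is near, then $q^\star$ lies between $x_i$ and $x_{i+1}$, and $e_{i+1}<\delta_i$.*

**Proof:** Define $F:I\to I$ by $F(x)=\min\big(p_v,h(g_v(x))\big)$. The offer $x_{i+1}$ is obtained by moving from $x_i$ toward $F(x_i)$, stopping on arrival or after distance $\delta_i$, whichever comes first. By (1), $h(g_v(q^\star))\ge q^\star$, with equality if $q^\star<p_v$. Hence $F(q^\star)=q^\star$. Since $F$ is nonincreasing, $q^\star$ lies between $x$ and $F(x)$ for every $x\in I$.

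If $i$ is far, the move has length $\delta_i$ and stops short of $q^\star$. The next move is therefore nonzero and in the same direction, and (2) gives $o_{i+1}=0$.

If $i$ is near, the move reaches or passes $q^\star$. Then $e_{i+1}\le\delta_i-e_i<\delta_i$, unless $x_i=q^\star$, in which case $x_{i+1}=q^\star$ too. $\square$

In both cases $\min(e_i,\delta_i)\le|x_{i+1}-x_i|\le|q_{i+1}-x_i|$, so

$$
\eta_i\text{ true}\ \Longrightarrow\ \min(e_i,\delta_i)\le\tau. \tag{4}
$$

Let $\Delta$ be the last term of $\delta^{(0)},\gamma\delta^{(0)},\gamma^2\delta^{(0)},\dots$ that exceeds $\tau$. Thus $\tau<\Delta\le\tau/\gamma$.

**Theorem 2 (Error of the negotiated trade).** *Suppose $\gamma\delta^{(0)}>\tau$. In every market, for all sufficiently large $M$, the outcome differs from $q^\star$ by less than*

$$
E=\max\big(\Delta,\ \Delta/\gamma-\Delta\big).
$$

*If $|q^\star|\ge\tau$, this outcome is reached by an exit.*

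**Proof:** *Accuracy.* We show that $e_i<E$ whenever $\eta_i$ is true. By (4), either $e_i\le\tau<E$, or there is a first index $n\le i$ with $\delta_n\le\tau$. In the latter case $\delta_{n-1}=\Delta$ and $o_{n-1}=1$, and $n\ge3$ because $\gamma\delta^{(0)}>\tau$. By Lemma 1, iteration $n-2$ is near, so $e_{n-1}<\delta_{n-2}\le\Delta/\gamma$. Applying the lemma at $n-1$ gives $e_n<E$. Each later step either lowers the error or leaves it below $\tau$, so $e_i<E$.

*Termination.* The limit shrinks only when $\eta_i$ is false, which requires $\delta_i>\tau$. It is therefore eventually a constant $\delta>0$. From then on, a far iteration lowers the error by $\delta$, and a near iteration is followed by a near one. So all late iterations are near. Either the offers come to rest at $q^\star$, and the requests become constant, or the offers alternate strictly around $q^\star$, and the requests zigzag by (2). Either way, $o_i=1$ for all large $i$. Since the limit no longer shrinks, (3) forces $\eta_i$ to be true for all large $i$, and (4) then gives $e_i\le\tau$.

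Two consecutive late offers thus enclose $q^\star$ and are within $\tau$ of it. If $|q^\star|\ge\tau$, one of them lies between $0$ and $q^\star$ and is accepted, so an exit occurs. If no exit ever occurs, then $|q^\star|<\tau<E$, and the outcome $0$ meets the bound. $\square$

If the acceptance tests are ignored, as in the proof in [1], the first two paragraphs show that an exit always occurs and meets the bound.

**Corollary 3 (Tolerance $\varepsilon$).** *Let $\gamma,\delta^{(0)},\varepsilon$ be admissible. In every market, for all sufficiently large $M$, the outcome differs from $q^\star$ by less than $\varepsilon$ in each of the following cases.*

*(a) The threshold is the published one, $\tau=\gamma\varepsilon$, and*

$$
\delta^{(0)}>\varepsilon\qquad\text{and}\qquad(1-\gamma)\Delta\le\gamma\varepsilon. \tag{5}
$$

*The second inequality always holds when $\gamma\ge1/2$.*

*(b) The threshold is $\tau=\gamma^2\varepsilon$.*

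**Proof:** In both cases $\gamma\delta^{(0)}>\tau$. In (a), $\Delta\le\tau/\gamma=\varepsilon$. This gives the claim about $\gamma\ge1/2$ and, with (5), gives $E\le\varepsilon$. In (b), $E\le\Delta/\gamma\le\tau/\gamma^2=\varepsilon$. $\square$

**Remark 4 (Timing of the reduction).** The proof of [1, Lemma 5] treats a reduction $\delta_n=\gamma\delta_{n-1}$ as showing that $x_{n-1}$ and $x_n$ enclose $q^\star$. Under rule (3), it shows this only for $x_{n-2}$ and $x_{n-1}$, and for $n=2$ it shows nothing. This accounts for both conditions in (5).

Our argument also covers the timing which that proof presumes. Redefine $o_i$ to be $1$ exactly when $x_i,x_{i+1},x_{i+2}$ are not strictly monotone. This is not circular, because the direction of the move from $x_{i+1}$ does not depend on $\delta_{i+1}$. Now $o_i=1$ exactly when $i$ is near, so termination follows as before. In the accuracy step, only $n\ge2$ is needed and iteration $n-1$ is near, so $e_n<\Delta$. With $\tau=\gamma\varepsilon$, this variant has error below $\Delta\le\varepsilon$ for all admissible parameters.

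## IV. Examples and Limits of the Guarantee

The proof is complete, and this section serves only to show that its conditions cannot be dropped. Throughout, we use the published algorithm, with $\tau=\gamma\varepsilon$.

### A. Effect of the parameters on accuracy

**Proposition 5 (Necessity).** *If admissible parameters violate (5), there is a market in which, for all sufficiently large $M$, the algorithm exits with error greater than $\varepsilon$.*

**Proof:** Suppose first that $\delta^{(0)}\le\varepsilon$. Take equal utilities, $p_k=0$, and $p_v=6\varepsilon$, so that $q^\star=3\varepsilon$. Then $x_2=\delta^{(0)}$ and $\eta_1$ is false. Since $o_1=1$, we get $\delta_2\le\tau$, so $\eta_2$ is true. Both agents accept $x_2$, and its error is at least $2\varepsilon$.

Now suppose that $\delta^{(0)}>\varepsilon$ and $(1-\gamma)\Delta>\gamma\varepsilon$. Choose units with $\delta^{(0)}=1$, so that $\Delta=\gamma^m$ for some $m\ge1$. Put $y_1=0$ and $y_{i+1}=y_i+(-\gamma)^{i-1}$. Then

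$$
0=y_1<y_3<\dots<y_4<y_2=1,\qquad |y_{m+2}-y_m|=(1-\gamma)\Delta/\gamma>\varepsilon .
$$

Choose $q^\star$ strictly between $y_m$ and $y_{m+2}$ with $|y_{m+2}-q^\star|>\varepsilon$. For $i\le m+1$, the point $y_i$ is below $q^\star$ when $i$ is odd and above it when $i$ is even.

Let $p_k=0$, $p_v=1$, and $0<c<\min(y_3,q^\star)$. Choose a continuous, strictly decreasing $g_k$ on $[0,\infty)$ and a continuous, strictly increasing $g_v$ on $(-\infty,1]$, each tending to zero at infinity, such that:

- $g_k(q^\star)=g_v(q^\star)=3$;
- $2<g_k<4$ on $[c,1]$, and $\int_0^c g_k\ge5$;
- $g_v<5$ everywhere and, for $i\le m+1$, $g_v(y_i)<2$ when $i$ is odd and $g_v(y_i)>4$ when $i$ is even.

Integrating these curves gives a market with optimum $q^\star$. For $i\le m+1$, the response $h(g_v(y_i))$ exceeds $1$ when $i$ is odd and is below $c$ when $i$ is even, whereas $y_{i+1}\in[c,1]$. By induction, each iteration $i\le m+1$ makes a full step $\delta_i=\gamma^{i-1}>\tau$ from $y_i$ to $y_{i+1}$, with $o_i=1$ and $\eta_i$ false.

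Hence $\delta_{m+2}=\gamma\Delta\le\tau$, and $\eta_{m+2}$ is true. Agent $k$ accepts $y_{m+2}$, which adds at least $5$ to its utility and costs less than $5$. The algorithm exits with outcome $y_{m+2}$. $\square$

For example, take $\gamma=0.1$, $\delta^{(0)}=1$, and $\varepsilon=10^{-3}$, one of the settings simulated in [1]. With $q^\star=0.9001$, the construction gives the offers $0,\ 1,\ 0.9,\ 0.91,\ 0.909$. The algorithm exits at the last one, with error $8.9\,\varepsilon$.

### B. An instance without agreement

The zero outcome must be allowed even when (5) holds. Let $\gamma=\varepsilon=3/4$, $\delta^{(0)}=p_k=p_v=1$, and

$$
g_k(q)=\exp\big(-(q-\tfrac18)/10\big),\qquad g_v(q)=\exp\big(q-\tfrac18\big).
$$

Then $q^\star=\tfrac18$ and $h(g_v(x))=\max\big(-1,\ \tfrac18-10(x-\tfrac18)\big)$. The first offers are $0,\ 1,\ \tfrac14$. From iteration $3$ on, the limit stays at $\tau=\tfrac9{16}$, and the offers alternate between $\tfrac14$ and $-\tfrac5{16}$.

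Agent $k$ refuses to buy $\tfrac14$, because $g_k<g_v(\tfrac14)$ on $[0,\tfrac14]$. It refuses to sell $\tfrac5{16}$, because $g_k>g_v(-\tfrac5{16})$ on $[-\tfrac5{16},0]$. No exit occurs for any $M$.

## V. Conclusions

For two agents and one period, the analysis of the bounded cobweb algorithm rests on one fact: each offer either moves a full step toward the optimum or reaches or passes it. With a negotiation without agreement counted as a zero trade, the published algorithm meets its tolerance in every market exactly when (5) holds. With the exit threshold $\gamma^2\varepsilon$, it does so for all admissible parameters. The argument uses the order of the real line, and it does not address the multi-agent and multi-period cases that [1] studies by simulation.
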